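# Worst-Case Redundancy of Variable-Length Coding with Regular Cost for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the minimum average cost of a prefix code with error probability at most $\varepsilon$ lies above the smooth-entropy bound, for regular cost functions with arbitrary memory. The known estimate of this redundancy grows with the largest symbol cost. We prove a finite-length bound, for sources with spread-out self-information, whose main term depends on the cheapest symbols instead.

For a non-lattice stationary memoryless source on a finite alphabet, we then find in closed form the largest asymptotic redundancy over all regular costs. For $\varepsilon=0$, the uniform cost is a worst case. For the same sources we obtain the limiting redundancy of every irreducible finite-state regular cost. If the largest normalized symbol cost may grow as $\theta\ln n$ with the block length $n$, the worst-case constant is unchanged for $0<\theta<1/2$. For $\theta>1/2$, the worst-case redundancy is asymptotic to $(1-\varepsilon)\frac{(\theta-1/2)^2}{2\theta}\ln n$.

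## I. Introduction

Koga and Yamamoto [2] found the optimum rate of variable-length codes whose error probability may be as large as $\varepsilon$. For memoryless sources, Kostina et al. [3] obtained the second-order term. Sakai et al. [4] obtained the third-order term for codes without the prefix condition, with remainder $O(1)$.

For unequal symbol costs, Krause [5] and Mehlhorn [6] bounded the redundancy in terms of the largest symbol cost. Golin and Li [7] removed this dependence for additive costs, but their bound still grows with the difference between the two smallest costs. Han and Uchida [8] treated general sources. Yagi and Nomura [1] combined regular costs with a non-vanishing error probability. They located the minimum average cost within an interval whose length grows linearly with the largest symbol cost. They also showed that one set of correctly decoded sequences is first-order optimal for all regular costs. The sharper constant-order analyses of fixed-to-variable prefix codes that we build on concern equal costs [9]–[11].

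In this paper, we ask which regular cost function is the hardest to code for. The bounds above point to very unequal costs. We show that, for long blocks of a non-lattice memoryless source coded without error, no regular cost is harder than the uniform one. We first derive finite-length bounds. From them we obtain the worst case for every $\varepsilon$, the constant term for finite-state costs, and an $o(1)$ version of the dominant-set result of [1]. Finally, we show that large symbol costs begin to matter when they reach $\frac12\ln n$.

## II. Prefix Codes with Regular Cost

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. The cost of a word is
$$c(y_1^k)=\sum_{j=1}^k c(y_j|y_1^{j-1}),$$
where the conditional costs are bounded away from $0$ and $\infty$. The cost is *regular* if one number $\alpha_c$ satisfies $\sum_yK^{-\alpha_cc(y|v)}=1$ for every word $v$. This notion is due to Han and Kato; see [1].

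We use natural logarithms and always multiply $c$ by $\alpha_c\ln K$, so that
$$\sum_{y}e^{-c(y|v)}=1\qquad(\forall v\in\mathcal Y^*).$$
We call $q(v)=e^{-c(v)}$ the *mass* of $v$. The masses define a probability measure $q$ on $\mathcal Y^\infty$, and a prefix-free set $F$ has total mass $q(F)\le1$. Put
$$c_{\max}=\sup_{v,y}c(y|v),\qquad g_c=\sup_v\min_yc(y|v).$$
Then $g_c\le\ln K\le c_{\max}$. The *uniform cost* is $c(y|v)\equiv\ln K$. Two words are *comparable* if one is a prefix of the other.

Let $Z$ have a positive distribution $P$ on a finite set, and let $\imath(z)=-\ln P(z)$. A code consists of a deterministic encoder $\varphi$, whose range is a prefix-free set of nonempty words, and a decoder $\psi$. Its *dominant set* is $\{z:\psi(\varphi(z))=z\}$. For $\varepsilon\in[0,1)$, let $C_c(\varepsilon|Z)$ be the minimum of $\mathbb E\,c(\varphi(Z))$ over codes whose dominant set has probability at least $1-\varepsilon$. Define
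$$\mathcal H(A)=\sum_{z\in A}P(z)\imath(z),\qquad G_{[\varepsilon]}(Z)=\min_{P(A)\ge1-\varepsilon}\{\mathcal H(A)+P(A)\ln P(A)\}.$$
The *redundancy* is $r_c(\varepsilon|Z)=C_c(\varepsilon|Z)-G_{[\varepsilon]}(Z)$. Theorems 1 and 2 of [1] give
$$0\le r_c(\varepsilon|Z)\le\ln2+(2+\varepsilon)c_{\max}.\tag{1}$$
The upper bound uses the Shannon–Fano–Elias code of [8], an error-free code with
$$c(\varphi(z))\le\imath(z)+\ln2+c_{\max}\qquad(\forall z).\tag{2}$$

We measure the spread and the smoothness of the self-information by
$$Q(Z)=\sup_a\Pr\{a\le\imath(Z)\le a+1\},$$
$$\Delta_\beta(Z)=\sum_t\big|\Pr\{\imath(Z)=t\}-\Pr\{\imath(Z)=t+\beta\}\big|.$$

For $l>0$, put $\zeta(l)=l/(1-e^{-l})$ and
$$\rho(l)=\frac l2-\ln\zeta(l)=\ln\frac{\sinh(l/2)}{l/2},\qquad\sigma(l)=\zeta(l)-1-\ln\zeta(l).$$
Both functions are increasing, and Lipschitz on bounded intervals. They arise from two rules for rounding $t=s+u$, where $0\le u<l$, to a level $S\in\{s,s+l\}$.

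- **Rule 1.** Take $S=s$ if and only if $u\le\ln\zeta(l)$. If $u$ is uniform on $[0,l)$, integration gives $\mathbb Ee^{t-S}=1$ and $\mathbb E[S-t]=\rho(l)$.
- **Rule 2.** Take $S=s+l$ with probability $(1-e^{-u})/(1-e^{-l})$. For every fixed $u$, we have $\mathbb Ee^{t-S}=1$ and $\mathbb E[S-t]=\zeta(l)(1-e^{-u})-u\le\sigma(l)$.

For a nonempty closed set $\Sigma\subseteq\mathbb R$, define
$$f_\Sigma(t)=\min_{s\in\Sigma}\,(s-t-1+e^{t-s}).$$
On a gap of $\Sigma$ of length $l$, the minimizer is the endpoint chosen by Rule 1. Hence $f_\Sigma$ has mean $\rho(l)$ over that gap. Note that $f_{\mathbb R}=0$.

**Remark 1.** In bits, $\sigma(\ln2)\approx0.0861$ is Gallager's constant [9], and $\rho(\ln2)\approx0.0288$ is the typical Huffman redundancy on large alphabets [11]. These constants are not new. The difficulty with unequal costs is that Kraft's inequality no longer guarantees a code with prescribed codeword costs. □

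## III. Finite-Length Analysis

### A. Converse Bound

The following bound is the usual Lagrangian relaxation of Kraft's inequality, with the cheapest codeword treated separately.

**Theorem 1 (Converse).** Suppose that every prefix-free set contains at most $N$ words whose cost is outside $\Sigma$. Let a code have dominant set $A$ and cheapest codeword $w$. Then there is $A'\subseteq A$ with $|A\setminus A'|\le N+1$ such that, for all $\lambda>0$,
$$\begin{aligned}\mathbb E\,c(\varphi(Z))\ge{}&(1-P(A'))\,c(w)-\lambda(1-q(w))\\&+\sum_{z\in A'}P(z)\big[\imath(z)+\ln\lambda+1+f_\Sigma(\imath(z)+\ln\lambda)\big].\end{aligned}$$

(*Proof*) Let $A'$ consist of the $z\in A$ whose codeword differs from $w$ and has cost in $\Sigma$. For such a $z$, put $s=c(\varphi(z))$ and $t=\imath(z)+\ln\lambda$. Then
$$s\ge t+1+f_\Sigma(t)-e^{t-s},\qquad P(z)e^{t-s}=\lambda q(\varphi(z)).$$
The masses of these codewords sum to at most $1-q(w)$. Every other $z$ costs at least $c(w)$. Averaging proves the bound. □

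### B. Achievability Bound

For a finite prefix-free set $F$ and an interval $I$, let $u_F(I)$ be the $q$-probability that an infinite word has a prefix with cost in $I$ and no prefix in $F$.

When $u_F(I)>0$, we can *draw a word from $I$*: take such an infinite word and add its shortest prefix with cost in $I$ to $F$. Suppose that each earlier word of $F$ either was drawn from $I$ or has cost below $I$. Then the new word is not a prefix of an earlier one, so $F$ remains prefix-free. A draw lowers each $u_F(I')$ by at most the mass of the new word.

**Lemma 1.** Let $0<a\le b$ and $I\subseteq[a,b]$. If every word with cost in $[a,a+c_{\max})$ has an extension with cost in $I$, then
$$u_F(I)\ge(1-q(F))\,e^{a-b}-q(\{v\in F:c(v)\ge a\}).$$

(*Proof*) Let $F'=\{v\in F:c(v)<a\}$. Consider the words at which the cost first reaches $a$ and which have no prefix in $F'$. They form a prefix-free set of mass $1-q(F')$. Each has an extension with cost in $I$, which retains at least the fraction $e^{a-b}$ of its mass. Now discard the infinite words with a prefix in $F\setminus F'$. □

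**Theorem 2 (Achievability).** There is a constant $\kappa$, depending only on $K$, with the following property. Let $c$ be regular, let $0<\beta\le1$, and suppose that
$$\eta:=\kappa\,e^{c_{\max}}(c_{\max}+1/\beta)\,Q(Z)\le1/2.$$
Then some error-free code satisfies
$$\mathbb E\,c(\varphi(Z))\le H(Z)+\min\Big\{\sigma(g_c),\ \rho(g_c)+\frac{\kappa\Delta_\beta(Z)}\beta\Big\}+\kappa\beta+3\eta.\tag{3}$$
Let $w$ be a nonempty word with $c(w)\le\min_z\imath(z)-c_{\max}-\kappa$. Then the codewords can all be chosen incomparable with $w$, if $-\ln(1-q(w))$ is added to the bound.

(*Proof*) Start with $F=\{w\}$ and $M=1-q(w)$, or with $F=\emptyset$ and $M=1$. Write
$$Q=Q(Z),\quad J=\lceil g_c/\beta\rceil,\quad\bar g=J\beta\le\ln K+1,\quad I(s)=[s,s+\beta).$$
Let $\tau(z)$ be the least multiple of $\beta$ that is at least $\imath(z)-\ln(M(1-\eta))$. The probability that $\tau(Z)$ lies in a given interval of length $l$ is at most $(l+2)Q$. Put $m=M(\bar g+2)Q$.

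We construct levels $s_0<s_1<\cdots$ in $\beta\mathbb Z$, with gaps at most $\bar g$, starting from $s_0=\min\tau-\bar g$. Stage $i$ chooses $s_{i+1}$ and encodes
$$E_i=\{z:s_i\le\tau(z)<s_{i+1}\}.$$
The set $E_0$ is empty. We maintain two properties:

1. The words drawn in stage $i$ come from $I(s_i)$ or $I(s_{i+1})$, and their total mass is at most $M(1-\eta)P(E_i)\le m$.
2. At the end of stage $i$, we have $u_F(I(s_{i+1}))>m$.

*Step 1: choice of the next level.* Put $s=s_i+\beta$ and $a=s-c_{\max}$. Since $\min\imath\ge\ln(1/Q)\ge c_{\max}+\ln(2\kappa)$, we have $a>0$ for large $\kappa$. The assumption on $w$ gives $a>c(w)$.

Any word of cost below $s$ can be extended into $[s,s+g_c)$ by repeatedly appending a cheapest symbol. Thus Lemma 1 applies to this interval.

Property 1 gives $1-q(F)\ge M\eta$. A word of $F$ with cost at least $a$ was drawn in a stage $j<i$ with $s_j>s_i-c_{\max}-\bar g$. Therefore
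$$u_F([s,s+g_c))\ge\frac{M\eta\,e^{-c_{\max}}}{K}-M(c_{\max}+\bar g+2)Q>2Jm.$$
The last inequality holds for large $\kappa$, because $J\le(\ln K+1)/\beta$. We can thus choose
$$s_{i+1}\in\{s_i+\beta,\dots,s_i+J\beta\}\quad\text{with}\quad u_F(I(s_{i+1}))>2m.$$

*Step 2: random rounding.* Let $T=\tau(Z)+\beta U$, where $U$ is independent of $Z$ and uniform on $[0,1)$. Let $\pi$ be the density of $T$, and let $\pi_i$ be its minimum on $[s_i,s_{i+1})$. When $T$ lies in this gap, round it to a level $S$ by Rule 1 with probability $\pi_i/\pi(T)$, and by Rule 2 otherwise.

Rule 1 is then applied to a uniform distribution on the gap. Hence $\mathbb E[e^{T-S}\mathbf 1\{Z\in E_i\}]=P(E_i)$. Since $e^{\imath(Z)}\le M(1-\eta)e^T$,
$$\sum_{z\in E_i}\mathbb E[e^{-S}|Z=z]\le M(1-\eta)P(E_i).\tag{4}$$
Inequality (4) also holds if we use Rule 2 throughout.

*Step 3: choice of codewords.* Let $\nu=\sum_{z\in E_i}\Pr\{S=s_{i+1}|Z=z\}$. Give level $s_{i+1}$ to the $\lceil\nu\rceil$ least probable members of $E_i$, and level $s_i$ to the others. This does not increase the left side of (4). It increases the mean level by at most $(s_{i+1}-s_i)\max_{E_i}P$.

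Draw the required words from $I(s_i)$ and then from $I(s_{i+1})$. Their total mass is at most $m$. By property 2 for the previous stage and by Step 1, all draws are possible, and both properties persist.

*Step 4: average cost.* For $z\in E_i$ we have $P(z)\le Qe^{\bar g+1+s_0-s_i}$. The increases in Step 3 therefore sum to at most $e^{2\bar g+1}Q\le\eta$. Each codeword costs less than its level plus $\beta$, and
$$\mathbb ET\le H(Z)-\ln M+2\eta+2\beta.$$

Put $p_k=\Pr\{\tau(Z)=k\beta\}$. Within a gap, each $p_k$ exceeds the smallest one by at most the variation of $(p_k)$ over that gap. So Rule 2 is used with total probability at most
$$J\sum_k|p_k-p_{k+1}|\le J\Delta_\beta(Z).$$
It follows that $\mathbb E[S-T]\le\rho(\bar g)+\sigma(\bar g)J\Delta_\beta(Z)$. Using Rule 2 throughout gives $\mathbb E[S-T]\le\sigma(\bar g)$ instead. As $\bar g<g_c+\beta$, the better of the two codes satisfies the claim. □

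## IV. Asymptotic Analysis

### A. Definitions

From now on, $X^n$ consists of $n$ independent copies of a *non-uniform* variable $X$ with finite support $\mathcal X$. The symbols $P$, $\imath$ and $\mathcal H$ refer to $X^n$ unless stated otherwise.

Let $\mathbb G$ be the additive group generated by the numbers $\ln(P_X(x)/P_X(x'))$. The source is *non-lattice* if $\mathbb G$ is dense in $\mathbb R$. This holds for almost every distribution on three or more letters. Since $\mathbb G$ is finitely generated, it implies $\mathbb G\not\subseteq d\mathbb Q$ for every $d>0$.

Form $D_n$ by taking sequences in order of decreasing probability until $P(D_n)\ge1-\varepsilon$. Put $t_n=\max_{D_n}\imath$ and $G_n=G_{[\varepsilon]}(X^n)$. Let $Z_n$ be $X^n$ conditioned on $D_n$. Its self-information $\jmath_n=\imath(Z_n)+\ln P(D_n)$ differs from $\imath(Z_n)$ by a constant.

**Definition 1 (Cost of the Error Codeword).** Let
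$$h_\varepsilon(x)=\varepsilon\ln\frac1x+(1-\varepsilon)\ln\frac1{1-x},\qquad B_c(\varepsilon)=\inf_{w\text{ nonempty}}h_\varepsilon(q(w)).$$
Put $B^*(0)=0$ and, for $\varepsilon>0$,
$$B^*(\varepsilon)=h_\varepsilon(x_\varepsilon),\qquad x_\varepsilon=\frac{K^{\varepsilon/(1-\varepsilon)}-1}{K^{1/(1-\varepsilon)}-1}.$$
Note that $B_c(0)=0$ for every $c$. □

The following facts about the source are proved in the Appendix.

**Lemma 2.**

(a) $Q(X^n)$ and $Q(Z_n)$ are $O(n^{-1/2})$. So is $\Delta_\beta(Z_n)$ for each fixed $\beta\in\mathbb G$.

(b) We have $t_n=\Theta(n)$, $t_n-G_n\to\infty$, and
$$G_n=P(D_n)H(Z_n)+o(1)=\mathcal H(D_n)+(1-\varepsilon)\ln(1-\varepsilon)+o(1).$$
For any set $A$ and any function $f$ with $|f|\le b$, where $b\ge1$,
$$\sum_AP\cdot(\imath+f)\ge\sum_{D_n}P\cdot(\imath+f)+t_n(P(A)-1+\varepsilon)-O(b^2n^{-1/2}).$$

(c) Let $f$ be Riemann integrable with period $d$, and let $\mathbb G\not\subseteq d\mathbb Q$. Then $\mathbb Ef(\jmath_n+a)$ tends to the mean of $f$, uniformly in $a$.

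(d) Partition $\mathbb R$ into intervals of length $O(\ln n)$. Let $f\ge0$ have supremum and variation $O(l)$ on each such interval of length $l$. If its mean on every interval is at most $\mu$, then $\mathbb Ef(\jmath_n)\le\mu+O(1)$. If every mean is at least $\mu$, then $\mathbb Ef(\jmath_n)\ge\mu-O(1)$.

### B. Constant-Order Coding Theorems

**Theorem 3 (Worst Regular Cost).** Let the source be non-lattice and let $\varepsilon\in[0,1)$. Every regular cost satisfies
$$B_c(\varepsilon)\le\liminf_{n\to\infty}r_c(\varepsilon|X^n)\le\limsup_{n\to\infty}r_c(\varepsilon|X^n)\le B_c(\varepsilon)+(1-\varepsilon)\rho(g_c).\tag{5}$$
Moreover,
$$\max_{c\text{ regular}}\ \limsup_{n\to\infty}r_c(\varepsilon|X^n)=B^*(\varepsilon)+(1-\varepsilon)\ln\frac{K-1}{\sqrt K\,\ln K}.\tag{6}$$
For $\varepsilon=0$, the uniform cost attains the maximum. For a non-uniform lattice source, (5) holds with $\sigma$ in place of $\rho$.

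**Remark 2.** The logarithm in (6) equals $\rho(\ln K)$. For $K=2$, the value of (6) is about $0.029$ bits at $\varepsilon=0$ and $1.099$ bits at $\varepsilon=1/2$. The upper bound in (1) is at least $3$ bits and is unbounded over regular costs. □

*Proof of Converse Part:* Let $\Sigma$ satisfy the hypothesis of Theorem 1. Assume that one of the following holds:

- $\Sigma=\mathbb R$;
- $\Sigma$ is discrete with period $d$, and $\mathbb G\not\subseteq d\mathbb Q$.

Let $\bar f$ be the mean of $f_\Sigma$. We claim that
$$\liminf_{n\to\infty}r_c(\varepsilon|X^n)\ge B_c(\varepsilon)+(1-\varepsilon)\bar f.\tag{7}$$

Apply Theorem 1 to an optimal code, with $\lambda=(1-\varepsilon)/(1-q(w))$. Here $\ln\lambda$ is bounded, since $q(w)\le1-e^{-c_{\max}}$. By (1) and Lemma 2(b), the average cost is below $t_n$ for large $n$, so $c(w)\le t_n$. Lemma 2(b) and (c) give
$$\begin{aligned}C_c(\varepsilon|X^n)\ge{}&\mathcal H(D_n)+\varepsilon c(w)+(1-\varepsilon)(\ln\lambda+\bar f)\\&+(t_n-c(w))(P(A')-1+\varepsilon)-o(1).\end{aligned}$$
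The product on the second line is at least $-t_n(N+1)\max P=-o(1)$. The first line equals $G_n+h_\varepsilon(q(w))+(1-\varepsilon)\bar f+o(1)$. This proves (7).

Taking $\Sigma=\mathbb R$ gives the lower bound in (5). For the uniform cost, $\Sigma=(\ln K)\mathbb Z$ gives "$\ge$" in (6) when $\varepsilon=0$.

Now let $\varepsilon>0$ and $x=x_\varepsilon$. Direct calculation shows that $Kx<1$ and $h_\varepsilon(x)=h_\varepsilon(Kx)$. By convexity,
$$h_\varepsilon\le B^*(\varepsilon)\text{ on }[x,Kx],\qquad h_\varepsilon\ge B^*(\varepsilon)\text{ outside }(x,Kx).\tag{8}$$
We define an extremal cost through its masses. Choose an integer $k$ with $\nu:=(1-Kx)/(k(K-1))\le x$.

- Along one path from the root, each of the first $k$ words gives mass $\nu$ to $K-1$ children and passes the remainder along the path. This path ends at a word of mass $Kx$.
- Every other word, say of mass $m$, gives $K-1$ children the largest mass in $xK^{\mathbb Z}$ not exceeding $m/K$. Its last child receives the remainder.

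Under the second rule, each child has at least $K^{-2}$ of its parent's mass. Hence the cost is regular. No mass lies in $(x,Kx)$, so $B_c(\varepsilon)\ge B^*(\varepsilon)$.

The second rule splits a mass in $xK^{\mathbb Z}$ evenly. The words with mass outside $xK^{\mathbb Z}$ therefore lie on at most $k(K-1)+1$ paths. A prefix-free set meets each path at most once. Thus (7) applies with $\Sigma=-\ln x+(\ln K)\mathbb Z$, which gives "$\ge$" in (6). □

*Proof of Direct Part:* Fix a nonempty word $w$. Map the complement of $D_n$ to $w$, and encode $Z_n$ by Theorem 2 with a fixed $\beta\in\mathbb G\cap(0,1]$. Lemma 2(a) and (b) give
$$r_c(\varepsilon|X^n)\le h_\varepsilon(q(w))+(1-\varepsilon)\rho(g_c)+\kappa\beta+o(1).\tag{9}$$
For $\varepsilon=0$ no word need be reserved, and the first term can be omitted. Letting $\beta\downarrow0$ and optimizing $w$ proves (5). The bound with $\sigma$ does not require $\beta\in\mathbb G$, so it also holds for lattice sources.

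For $\varepsilon>0$, follow cheapest symbols from the root. Each step divides the mass by at most $K$, so some nonempty word has mass in $(x_\varepsilon,Kx_\varepsilon]$. By (8), $B_c(\varepsilon)\le B^*(\varepsilon)$. Together with $g_c\le\ln K$, this proves "$\le$" in (6). □

We next determine the limit for a large class of costs. A cost is *irreducible finite-state* if $c(y|v)$ depends on $v$ only through the state reached by a strongly connected deterministic finite automaton. Additive costs have one state.

Consider the group generated by the costs of the words that return to the initial state. If it is dense, put $\rho_c=0$. Otherwise it equals $d\mathbb Z$ for some $d>0$. Words ending in the same state then have congruent costs modulo $d$, as one sees by appending a common return path. Hence
$$\Sigma_c=\{c(v):v\in\mathcal Y^*\}+d\mathbb Z$$
has finitely many gaps $l_1,\dots,l_k$ per period. In this case put
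$$\rho_c=\frac1d\sum_{j=1}^kl_j\,\rho(l_j).$$

**Theorem 4 (Finite-State Cost).** Let $c$ be an irreducible finite-state regular cost, and let the source be non-uniform. If the group above is $d\mathbb Z$, assume also that $\mathbb G\not\subseteq d\mathbb Q$. Then, for every $\varepsilon\in[0,1)$,
$$C_c(\varepsilon|X^n)=G_{[\varepsilon]}(X^n)+B_c(\varepsilon)+(1-\varepsilon)\rho_c+o(1).$$

(*Proof*) The converse is (7) with $\Sigma=\mathbb R$ or $\Sigma=\Sigma_c$.

For the direct part, fix a nonempty word $w$ and $\eta,\beta\in(0,1)$. In the discrete case, the levels are the points $s\in\Sigma_c$, and $I(s)=\{s\}$. In the dense case, the levels are the points $s\in\beta\mathbb Z$, and $I(s)=[s,s+\beta)$.

The costs of returning words form a semigroup. In the discrete case it contains all large multiples of $d$. In the dense case it has two elements differing by a positive amount less than $\beta$, so it meets every sufficiently distant interval of length $\beta$.

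Consequently there is a $W$ such that every word $v$ extends into $I(s)$ for every level $s\ge c(v)+W$. Indeed, we return to the initial state by a bounded path and append a suitable returning word. In the discrete case we then take a bounded path to a state with the required residue.

Put $M=1-q(w)$ and $T=\jmath_n-\ln(M(1-\eta))$. Round $T$ to a level $S$, by Rule 1 in the discrete case and upward in the dense case. Using Lemma 2(c) in the discrete case, we obtain
$$\sum_{z\in D_n}e^{-S(z)}\le M(1-\eta)+o(1),\qquad\mathbb E[S-T]\le\rho_c+\beta+o(1).$$

Starting from $F=\{w\}$, draw the codewords in increasing order of level. Before a draw at level $s$, apply Lemma 1 with $a=s-W-c_{\max}$. As $S-T$ is bounded, the words of $F$ with cost at least $a$ have mass $O(Q(Z_n))$. Hence, for large $n$,
$$u_F(I(s))\ge\tfrac12M\eta\,e^{-W-c_{\max}-1}-O(n^{-1/2})>0,$$
and every draw is possible. Map the complement of $D_n$ to $w$. Let $n\to\infty$ and then $\eta,\beta\downarrow0$, and optimize $w$. □

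**Remark 3.** For two symbols with cost ratio $1:2$, we have $\rho_c=\rho(\ln\frac{1+\sqrt5}2)\approx0.0139$ bits. For an irrational ratio, $\rho_c=0$.

For equal costs and $\varepsilon=0$, the use of equidistribution follows Szpankowski [10]. The value $3/2-1/\ln2\approx0.0573$ bits stated there for Huffman codes in the irrational case differs from ours. It is the mean excess of Rule 2. Rule 1, with its threshold lowered slightly, also satisfies Kraft's inequality for large $n$ and approaches $0.0288$ bits. □

### C. Relation Between Dominant Sets with Different Costs

Let $C_c[A]$ be the minimum average cost of a code whose dominant set contains $A$.

**Theorem 5.** Let the source be non-uniform, let $\varepsilon\in(0,1)$, and let $P(A_n)\ge1-\varepsilon$. For every regular cost,
$$C_c[A_n]-C_c(\varepsilon|X^n)=\mathcal H(A_n)-\mathcal H(D_n)+o(1),$$
provided that either difference is bounded. In particular, if $A_n$ is optimal up to $o(1)$ for one regular cost, it is so for all of them.

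(*Proof*) Put $R(A)=C_c[A]-\mathcal H(A)$. For a subset $E$ of a dominant set, the log-sum inequality gives
$$\sum_{z\in E}P(z)[c(\varphi(z))-\imath(z)]\ge P(E)\ln P(E).\tag{10}$$
By (2) and (10), $R$ is bounded.

Call a sequence of sets of probability at least $1-\varepsilon$ *good* if $\mathcal H(A_n)-\mathcal H(D_n)$ is bounded. The sets in the theorem, the sets $D_n$, and the dominant sets $A_n^*$ of optimal codes are all good. By identity (12) of the Appendix and Lemma 2(a), a good sequence satisfies
$$P(A_n\triangle D_n)=O(1/b+b/\sqrt n)\qquad(\forall b\ge1).$$
Hence $P(A_n\triangle D_n)\to0$.

We show that $R(A_n')\le R(A_n)+o(1)$ for any two good sequences. Take an optimal code for $A_n$ that maps the complement of $A_n$ to its cheapest codeword $w$. Since $P(A_n)\to1-\varepsilon$ and $R$ is bounded, (10) gives $c(w)=O(1)$.

Fix a large $k$. At least $K^{k-1}$ words of length $k$ differ from $w$ in the first symbol. For one of them, $v$, the set $E$ of members of $A_n$ with codewords comparable with $v$ satisfies $P(E)\le K^{1-k}+\max P$.

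Keep the codewords of $(A_n\cap A_n')\setminus E$. Encode the rest of $A_n'$ by $v$ followed by the code (2) for the regular cost $u\mapsto c(vu)-c(v)$. Map all other sequences to $w$. With $\delta=P(E\cup(A_n\triangle A_n'))$, inequality (10) gives
$$R(A_n')-R(A_n)\le\delta\big[(k+1)c_{\max}+\ln2+c(w)+\ln(1/\delta)\big].$$
The right side vanishes as $n\to\infty$ and then $k\to\infty$.

Thus $R$ agrees up to $o(1)$ on all good sequences. Optimality of $A_n^*$ and (12) now give $\mathcal H(A_n^*)=\mathcal H(D_n)+o(1)$, and the theorem follows. □

## V. Costs Growing with the Block Length

### A. Definition

The remainder in Theorem 2 contains the factor $e^{c_{\max}}Q$, which is of order $e^{c_{\max}}/\sqrt n$. To test whether this exponential dependence is necessary, define
$$r_n^*(\gamma)=\sup\{r_c(\varepsilon|X^n):c\text{ regular},\ c_{\max}\le\gamma\}.$$

### B. Threshold Theorem

**Theorem 6.** Let $\varepsilon\in[0,1)$, $\gamma_n\to\infty$, and $\gamma_n/\ln n\to\theta<\infty$.

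(i) If $\theta<1/2$ and the source is non-lattice, then $r_n^*(\gamma_n)$ converges to the right side of (6).

(ii) If $\theta>1/2$ and the source is non-uniform, then
$$r_n^*(\gamma_n)=(1-\varepsilon)\frac{(\gamma_n-\frac12\ln n)^2}{2\gamma_n}+O(\ln\ln n).$$

The quantity $\frac12\ln n$ is the familiar gap between self-information and the logarithm of rank [12]. We do not treat $\theta=1/2$.

*Proof of (i):* For fixed $\beta$, the number $\eta$ in Theorem 2 tends to zero uniformly over $c_{\max}\le\gamma_n$. For $\varepsilon>0$, the word $w$ chosen after (9) has cost at most $-\ln x_\varepsilon$. Thus (9) gives the upper bound uniformly in $c$. The extremal cost of Theorem 3 is admissible for large $n$ and gives the lower bound. □

*Proof of Converse Part of (ii):* Let $L\le e^{\gamma_n}$ be the largest integer with $L\equiv1\pmod{K-1}$. Put $\Gamma=\ln L=\gamma_n+o(1)$.

We define a cost that proceeds in rounds, each starting in state $L$. In state $j$, each of the first $K-1$ symbols has conditional mass $1/j$ and ends the round. The last symbol has conditional mass $(j-K+1)/j$ and leads to state $j-K+1$. Reaching state $1$ also ends the round.

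We have $c_{\max}=\Gamma$, and a round has $L$ outcomes, each of cost $\Gamma$. The words with exactly $k$ completed rounds lie on $L^k$ paths. Hence
$$\text{a prefix-free set has at most }2L^k\text{ words of cost below }(k+1)\Gamma.\tag{11}$$

Put $\Lambda=\frac12\ln n+\ln\ln n$. Let $f(t)=(k+1)\Gamma-t$ for $k\Gamma+\Lambda\le t<(k+1)\Gamma$, $k\in\mathbb Z$, and let $f=0$ elsewhere.

Take an optimal code, with dominant set $A$. Call $z\in A$ *exceptional* if $(c(\varphi(z))-\imath(z))^+<f(\imath(z))$. By (11), the exceptional sequences belonging to one value of $k$ have probability at most $2e^{-\Lambda}$. The range $|\imath-nH(X)|\le\sqrt n\ln n$ involves $O(\sqrt n)$ values of $k$. With Chebyshev's inequality for the rest, the total exceptional probability is $O(1/\ln n)$.

Moreover,
$$\sum_{z\in A}P(z)\big(\imath(z)-c(\varphi(z))\big)^+\le\sum_{z\in A}q(\varphi(z))\le1.$$
Since $f\le\Gamma=O(\ln n)$, Lemma 2(b) and (d) give
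$$C_c(\varepsilon|X^n)\ge\sum_AP\cdot(\imath+f(\imath))-O(1)\ge G_n+(1-\varepsilon)\frac{(\Gamma-\Lambda)^2}{2\Gamma}-O(1).\qquad\square$$

*Proof of Direct Part of (ii):* All estimates below are uniform over $c_{\max}\le\gamma_n$. Following cheapest symbols, choose $w$ with $1/(4K)<q(w)\le1/4$. Map the complement of $D_n$ to $w$, and start with $F=\{w\}$. Put
$$\beta=\ln K,\quad J=\lceil\gamma_n/\beta\rceil,\quad I(s)=[s,s+\beta),\quad T=\jmath_n+\ln(4K),\quad\tau=\beta\lfloor T/\beta\rfloor.$$
Each codeword will cost at least its value of $\tau$. Hence $q(F)\le1/2$ throughout.

Start from $s_0=\min\tau-J\beta$. Every infinite word has a prefix with cost in $[s_i+\beta,s_i+\beta+\gamma_n)$. At the start of stage $i$ we can therefore choose
$$s_{i+1}\in\{s_i+\beta,\dots,s_i+J\beta\}\quad\text{with}\quad u_F(I(s_{i+1}))\ge\frac1{2J}.$$
Stage $i$ encodes the sequences with $s_i\le T<s_{i+1}$, so stage $0$ encodes none. Each stage uses mass at most $m=O(n^{-1/2}\ln n)$. Thus $u_F(I(s_i))\ge1/(4J)$ at the start of every stage $i\ge1$.

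Take the shortest prefixes with cost in $I(s_i)$ of the infinite words counted here. They form a prefix-free set of mass at least $1/(4J)$, and they are incomparable with the words of $F$. Extending them by cheapest symbols shows that
$$u_F(I(s))\ge\frac{e^{s_i-s-\beta}}{4J}\qquad(s\in\beta\mathbb Z,\ s\ge s_i).$$
For large $n$, this exceeds $m$ whenever $s\le s_i+\Lambda'$, where $\Lambda'=\frac12\ln n-3\ln\ln n$.

In increasing order of $T$, draw a word from $I(\tau)$ if $T\le s_i+\Lambda'$, and from $I(s_{i+1})$ otherwise. All these draws are possible.

Each codeword costs at most $T+\beta+f(T)$, where $f(t)=s_{i+1}-t$ for $s_i+\Lambda'<t<s_{i+1}$ and $f=0$ elsewhere. On a gap of length $l\le\gamma_n+\beta$, the mean of $f$ is $((l-\Lambda')^+)^2/(2l)$, which is nondecreasing in $l$. Lemma 2(b) and (d) yield
$$r_c(\varepsilon|X^n)\le(1-\varepsilon)\frac{(\gamma_n+\beta-\Lambda')^2}{2(\gamma_n+\beta)}+O(1).\qquad\square$$

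**Remark 4.** Both assumptions on the source in Theorem 3 are needed.

First let $X$ be uniform, and fix the cost in (11). For each $k$, take the least $n$ with $|\mathcal X|^n\ge2\Gamma L^k$. In an error-free code, all but a fraction $1/\Gamma$ of the sequences then cost at least $(k+1)\Gamma$. Hence
$$\limsup_nr_c(0|X^n)\ge c_{\max}-\ln c_{\max}-O(1),$$
where the constant depends only on $|\mathcal X|$. So the linear dependence on $c_{\max}$ in (1) cannot be removed for all sources.

Next take the lattice source $P_X=(1/3,2/3)$ with the binary uniform cost. All values of $\imath$ are congruent to $n\ln3$ modulo $\ln2$, and these residues are dense. Theorem 1 with $\lambda=1$ gives $\limsup_nr_c(0|X^n)\ge\max f_{(\ln2)\mathbb Z}=\sigma(\ln2)$. Thus the lattice bound in Theorem 3 is attained. □

## Appendix: Proof of Lemma 2

(a) Take letters $x,x'$ with $\beta=\ln(P_X(x)/P_X(x'))\ne0$. Condition on the set of positions occupied by these two letters, say $k$ positions, and on the letters elsewhere. Then $\imath(X^n)$ is a constant plus $\beta$ times a binomial variable with $k$ trials.

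The largest binomial probability is $O((k+1)^{-1/2})$. By unimodality, the sum of the absolute differences of successive probabilities is twice the largest one. Averaging over $k$ gives $Q(X^n)=O(n^{-1/2})$ and $\Delta_\beta(X^n)=O(n^{-1/2})$. Since $\Delta_\beta$ is even and subadditive in $\beta$, the second bound extends to $\mathbb G$.

Restriction to $D_n$ leaves the law of $\imath$ unchanged below $t_n$ and removes it above $t_n$. This increases $\Delta_\beta$ by at most $O(Q(X^n))$. Conditioning then translates the law and multiplies it by a bounded factor.

(b) All values of $\imath$ are $\Theta(n)$, the number $\max P$ is exponentially small, and $P(D_n)=1-\varepsilon+O(\max P)$. Since $\imath\le t_n$ on $D_n$ and $\imath\ge t_n$ elsewhere,
$$\mathcal H(A)-\mathcal H(D_n)=t_n(P(A)-P(D_n))+\sum_{A\triangle D_n}P\cdot|\imath-t_n|.\tag{12}$$
For large $n$, the function $t_np+p\ln p$ increases on $[1-\varepsilon,1]$. This gives the formulas for $G_n$.

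If $\varepsilon>0$, then $G_n\le(1-\varepsilon)t_n+o(1)$. If $\varepsilon=0$, then $G_n=nH(X)$ and $t_n=-n\ln\min P_X$. In both cases $t_n-G_n\to\infty$.

After $f$ is added to $\imath$, the summands in (12) become $P\cdot(|\imath-t_n|\pm f)$. They are at least $-bP$, and they are negative only where $|\imath-t_n|\le b$. By (a), this event has probability $O(bn^{-1/2})$.

(c) For fixed $\beta\in\mathbb G$ and every positive integer $k$,
$$\Big|\mathbb Ef(\jmath_n)-\mathbb E\,\frac1k\sum_{j=0}^{k-1}f(\jmath_n+j\beta)\Big|\le k\,\Delta_\beta(Z_n)\sup|f|.\tag{13}$$
Choose $\beta$ with $\beta/d$ irrational. By Weyl's equidistribution theorem, the inner average tends to the mean of $f$, uniformly in its starting point. Let $n\to\infty$ and then $k\to\infty$.

(d) Use (13) with a fixed positive $\beta\in\mathbb G$ and $k=\lceil\ln^2n\rceil$. The right side is $o(1)$. On an interval of length $k\beta$, the variation of $f$ is $O(k)$. So the inner average differs by $O(1)$ from the integral mean over that interval. The two incomplete partition intervals at its ends affect this mean by $O(\ln^2n/k)=O(1)$. □
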